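# On the Universality of the Back-Projection Convergence Rate under Heavy-Tailed and Sparse Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tirer and Giryes showed that projected gradient descent (PGD) has a better rate bound with the back-projection (BP) fidelity term than with least squares (LS). We ask which distributions of the matrix entries give BP the same rate as Gaussian entries, for every prior, convex or not. When the number of measurements is proportional to the dimension $n$, we show that a centered law $\xi$ has this property if and only if $U(t)=\mathbb E\min(\xi^2,t^2)$ satisfies $U(t^2)/U(t)\to1$. This class lies strictly between finite variance and the domain of attraction of the normal law. It contains laws for which LS needs polynomially many iterations. For laws that vary with $n$, a Lindeberg condition at level $n^{\kappa}$ with $\kappa<1/4$ suffices, and $1/4$ is optimal. For sparse matrices the threshold is therefore $n^{1/2+o(1)}$ nonzeros per column. The same criteria decide when Gordon's escape theorem holds with its Gaussian constant.

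## 1. Introduction

In a linear inverse problem one observes $y=Ax_{gt}+e$, where $A\in\mathbb R^{m\times n}$ with $m<n$, $x_{gt}$ is the unknown signal and $e$ is noise. The signal is commonly estimated by minimizing a fidelity term over a set $\mathcal K$ that encodes a prior. Two such terms are

$$\ell_{LS}(x)=\tfrac12\|y-Ax\|_2^2,\qquad \ell_{BP}(x)=\tfrac12\|A^\dagger(y-Ax)\|_2^2 .$$

The second was studied in [2]. Building on [3], Tirer and Giryes [1] bounded the rate of PGD for the two terms by quantities $P_{LS}$ and $P_{BP}$, and proved that $P_{BP}\le P_{LS}$. Their quantitative discussion concerns Gaussian matrices.

The quantity $P_{LS}$ involves $\|A\|$, which one large entry can ruin. By contrast, $P_{BP}$ depends only on the null space of $A$. BP thus normalizes itself, much as Student's statistic does. This suggests a question: *how heavy can the tails of the entries be before the BP rate differs from the Gaussian one?* One might guess that the limit is finite variance, or the domain of attraction of the normal law. Neither guess is correct.

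For Gaussian matrices, Gordon's escape theorem [4] gives a sharp sufficient condition for $P_{BP}<1$, and Thrampoulidis and Hassibi [5] obtained an asymptotic bound on it. The closest work for other laws is by Oymak and Tropp [6]. For symmetric entries with more than four bounded moments, they extended the escape theorem and Gordon's lower bound on restricted singular values, with a matching upper bound for convex sets.

For a subspace prior, the Gaussian limit of the smallest singular value persists under finite variance [7] and for sparse matrices with $\gg\log n$ nonzeros per column [8]. Universality of phase transitions of convex programs is studied in [9, 10]. The small-ball method [11, 12, 13] tolerates heavy tails, but loses constant factors. We know of no earlier necessary and sufficient condition for general sets.

**Contribution.** We prove two-sided universality of the BP rate for arbitrary cones under a Lindeberg condition at any level $n^\kappa$ with $\kappa<1/4$ (Theorem 3.4). We show that entries above the level $n^{1/4}$ can slow BP down, even for the $\ell_1$ prior (Theorem 3.6). Together these results characterize the admissible laws (Theorem 4.1) and locate the threshold for sparse matrices (Corollary 4.2).

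## 2. Preliminaries

We write $\mathbb B^n$ and $\mathbb S^{n-1}$ for the unit ball and sphere, $\|\cdot\|$ for the spectral norm, and $\Pi=A^\dagger A$ for the projection onto the row space of $A$. The matrix $G$ and the vector $g$ have i.i.d. $\mathcal N(0,1)$ entries. Limits are taken as $n\to\infty$ with $m/n\to\delta\in(0,1)$, and "w.h.p." means with probability tending to one.

Cones are deterministic, closed and nonzero. They may depend on $n$ and need not be convex. The width of a cone is $w(\mathcal C)=\mathbb E\sup_{u\in\mathcal C\cap\mathbb S^{n-1}}\langle g,u\rangle$.

Let $e=0$ and $x_{gt}\in\mathcal K$, and let $\mathcal C$ be the smallest closed cone containing $\mathcal K-x_{gt}$. The PGD iteration is

$$x_{t+1}=\mathcal P_{\mathcal K}\big(x_t+\mu W(y-Ax_t)\big),$$

with $(W,\mu)=(A^T,\|A\|^{-2})$ for LS and $(W,\mu)=(A^\dagger,1)$ for BP. Define

$$P_{LS}=1-\inf_{u\in\mathcal C\cap\mathbb S^{n-1}}\frac{\|Au\|_2^2}{\|A\|^2},\qquad P_{BP}(A,\mathcal C)=1-\inf_{u\in\mathcal C\cap\mathbb S^{n-1}}\|\Pi u\|_2^2 .$$

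By [1, Section 3], each iteration multiplies the error by at most the corresponding $P$ if $\mathcal K$ is convex, and by at most $2P$ otherwise.

For polyhedral $\mathcal K$, the number $P$ is the exact worst-case rate. Indeed, let $u$ attain the infimum. First-order optimality shows that $(I-\mu WA)u-Pu$ is polar to $\mathcal C$ and orthogonal to $u$. Hence $x_0=x_{gt}+\varepsilon u$ with small $\varepsilon>0$ gives $x_t=x_{gt}+\varepsilon P^tu$.

**Definition 2.1.** A sequence of random matrices $A$ has

- the *Gaussian BP rate* if $P_{BP}(A,\mathcal C)-\mathbb EP_{BP}(G,\mathcal C)\to0$ in probability for every sequence of cones;
- the *escape property* if $\mathcal C\cap\ker A=\{0\}$ w.h.p. whenever $\limsup w(\mathcal C)/\sqrt m<1$.

Gordon's theorem [4, Corollary 3.4] implies that $G$ has the escape property.

For $0<\alpha<1$, let $\mathcal C_\alpha$ be the tangent cone of the $\ell_1$ ball at a boundary point with $\lceil n^\alpha\rceil$ nonzero entries. It satisfies $w(\mathcal C_\alpha)^2=O(n^\alpha\log n)$ [14, Proposition 3.10].

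## 3. Comparing Convergence Rates across Measurement Laws

Section 3.1 shows that BP needs no concentration to have a rate of the right order. Section 3.2 treats the exact rate. Sections 3.3 and 3.4 identify what slows down each fidelity term.

### 3.1 Warm-Up: A Small-Ball Bound

Let $A$ have i.i.d. rows $a_i$. With independent random signs $\varepsilon_i$, put $W_m(E)=\mathbb E\sup_{v\in E}\langle m^{-1/2}\sum_i\varepsilon_ia_i,v\rangle$. Mendelson's inequality [12, Proposition 5.1] states that, for $\lambda,t>0$, with probability at least $1-e^{-t^2/2}$,

$$\inf_{v\in E}\|Av\|_2\ge\lambda\sqrt m\,\inf_{v\in E}\mathbb P(|\langle a_1,v\rangle|\ge2\lambda)-2W_m(E)-\lambda t .$$

**Proposition 3.1.** *Suppose that $\mathbb E\|a_1\|_2^2\le n$, that $\mathbb P(|\langle a_1,v\rangle|\ge4\lambda\|v\|_2)\ge q>0$ for all $v$, and that $W_m(\mathcal C\cap\mathbb S^{n-1})\le\lambda q\sqrt m/8$. Then $P_{BP}\le1-\lambda^2q^2m/(64n)$ with probability at least $1-e^{-q^2m/32}$.*

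*Proof.* Let $r=\lambda q\sqrt{m/n}/8$. The assumptions force $16\lambda^2q\le1$, so $r\le1/2$. The set $E=(\mathcal C\cap\mathbb S^{n-1})+r\mathbb B^n$ has $W_m(E)\le\lambda q\sqrt m/4$. Taking $t=q\sqrt m/4$ shows that $E$ misses $\ker A$. Since $u-\Pi u\in\ker A$, every unit $u\in\mathcal C$ has $\|\Pi u\|_2>r$. ∎

The norm $\|A\|$ played no role here. We now ask when even the constant factors can be removed.

### 3.2 General Analysis

**Condition 3.2.** The entries of $A$ are i.i.d. copies of a variable $a$, whose law may depend on $n$. They have mean zero and variance one, and $\mathbb E[a^2;|a|>n^\kappa]\to0$ for some fixed $\kappa\in(0,1/4)$.

The following comparison is proved in Appendix A. It requires neither convexity nor symmetry.

**Theorem 3.3.** *Assume Condition 3.2, with any $\delta\in(0,\infty)$. Let $Z\subseteq\mathbb B^n$ be nonempty and let $\psi:Z\to\mathbb R$ be bounded, both deterministic and depending arbitrarily on $n$. Put*

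$$F(A)=\inf_{z\in Z}\Big\{\psi(z)+\tfrac1n\|Az\|_2^2\Big\}.$$

*Then $F(A)-\mathbb EF(G)\to0$ in probability.*

**Theorem 3.4.** *Under Condition 3.2, $A$ has the Gaussian BP rate.*

*Proof.* Let $s_{\min}$ denote the $m$th singular value. Apply Theorem 3.3 to $A^T$ with $Z=\mathbb S^{m-1}$ and $\psi=0$. Since $\mathbb Es_{\min}(G)\ge\sqrt n-\sqrt m$, w.h.p.

$$s_{\min}(A)^2\ge(1-\sqrt\delta)^2n/2. \tag{1}$$

Next fix $\Lambda>0$, and take $Z=\mathbb B^n$ and $\psi(z)=\Lambda^{-1}\operatorname{dist}^2(z,\mathcal C\cap\mathbb S^{n-1})$. Let $H=\Lambda A^TA/n$. For a unit vector $u$, the minimum of $\|u-z\|_2^2+z^THz$ is attained at $z=(I+H)^{-1}u\in\mathbb B^n$ and equals $u^TH(I+H)^{-1}u$. Therefore

$$0\le1-P_{BP}(A,\mathcal C)-\Lambda F(A)\le\frac{n}{\Lambda\,s_{\min}(A)^2}.$$

The same holds for $G$. By Theorem 3.3 and (1), both rates lie within $O(1/\Lambda)+o_P(1)$ of $1-\Lambda\mathbb EF(G)$. The rates are bounded and $\Lambda$ is arbitrary, so the claim follows. ∎

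The next proposition gives an explicit bound on the common rate. For Gaussian matrices, a bound of this kind was derived by another method in [5].

**Proposition 3.5.** *If $A$ has the escape property and $\limsup w(\mathcal C)/\sqrt n\le\omega<\sqrt\delta$, then*

$$P_{BP}(A,\mathcal C)\le\cos^2\big(\arcsin\sqrt\delta-\arcsin\omega\big)+o_P(1). \tag{2}$$

*Moreover, the Gaussian BP rate implies the escape property.*

*Proof.* Fix $0<\theta<\arcsin\sqrt\delta-\arcsin\omega$, and let $\mathcal C'$ be the cone of vectors within angle $\theta$ of $\mathcal C$. By Gaussian concentration, the angle between $g$ and $\mathcal C$ is at least $\pi/2-\arcsin\omega-o_P(1)$. Hence

$$\limsup w(\mathcal C')/\sqrt n\le\sin(\theta+\arcsin\omega)<\sqrt\delta .$$

So w.h.p. $\ker A\cap\mathcal C'=\{0\}$, which gives $P_{BP}\le\cos^2\theta$. This proves (2).

In particular, (2) holds for $G$. It then holds for any $A$ with the Gaussian BP rate, and $P_{BP}<1$ means that $\mathcal C\cap\ker A=\{0\}$. ∎

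### 3.3 Source of Slower Convergence for BP

For Gaussian measurements, (2) gives $P_{BP}(G,\mathcal C_\alpha)\le1-\delta+o_P(1)$. The next theorem, proved in Appendix B, shows when this bound fails. It assumes no moments.

**Theorem 3.6.** *Let $0<4\gamma<\alpha<1$. Suppose that, after a deterministic rescaling of $A$, its entries are i.i.d. copies of $\zeta=\zeta_n$ with*

$$n\,\mathbb E\min(\zeta^2,1)\le\tfrac12,\qquad \limsup_{n}\ n\,\mathbb E\big[\min(\zeta^2,1);\,|\zeta|>n^{-\gamma}\big]>0 .$$

*Then $\limsup_n\mathbb P\big(P_{BP}(A,\mathcal C_\alpha)\ge1-\delta+\varepsilon\big)>0$ for some $\varepsilon>0$.*

The exponent $1/4$ has a simple explanation. For entries of variance one, an off-diagonal entry of $\Pi$ is typically of order $n^{-1/2}$. Two entries of size $t$ in one row of $A$ create an entry of $\Pi$ of order $t^2/n$, which stands out when $t\gg n^{1/4}$. If such entries carry a fixed share of the variance, the columns of $\Pi$ have sparse off-diagonal components, and the $\ell_1$ prior does not exclude those directions. A related effect, compressible vectors in the kernels of sparse biregular matrices, was found in [15].

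### 3.4 Source of Slower Convergence for LS

LS is slowed down by much lighter tails.

**Proposition 3.7.** *Let the entries be i.i.d. copies of a fixed $\xi$ with mean zero, finite variance, and $\mathbb P(|\xi|>t)\ge ct^{-p}$ for large $t$, where $2<p<4$. Let $\mathcal K$ be convex and let $x_0\in\mathcal K$ be deterministic. After $t=o(n^{4/p-1})$ LS iterations, $\|x_t-x_0\|_2=o_P(1)\,\|x_0-x_{gt}\|_2$.*

*Proof.* The standard descent inequality gives $\ell_{LS}(x_j)-\ell_{LS}(x_{j+1})\ge\frac12\|A\|^2\|x_{j+1}-x_j\|_2^2$. Summing and applying Cauchy–Schwarz,

$$\|x_t-x_0\|_2^2\le t\,\|A(x_0-x_{gt})\|_2^2/\|A\|^2 .$$

Here $\|A(x_0-x_{gt})\|_2^2=O_P(n)\|x_0-x_{gt}\|_2^2$, and $\|A\|^{-2}\le(\max_{ij}|A_{ij}|)^{-2}=O_P(n^{-4/p})$. ∎

## 4. Exact Criteria and Consequences Beyond PGD

We now answer the question of the introduction. The proof is in Appendix C.

**Theorem 4.1.** *Let the entries of $A$ be i.i.d. copies of a fixed non-constant $\xi$, with $\mathbb E\xi=0$ if $\mathbb E|\xi|<\infty$. Let $U(t)=\mathbb E\min(\xi^2,t^2)$, and fix $\delta,\alpha\in(0,1)$. The following are equivalent.*

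- *(a) $U(t^2)/U(t)\to1$ as $t\to\infty$.*
- *(b) $A$ has the Gaussian BP rate.*
- *(c) $A$ has the escape property.*
- *(d) $P_{BP}(A,\mathcal C_\alpha)\le1-\delta+o_P(1)$.*

Thus the $\ell_1$ prior alone tests universality for all priors. The equivalence of (a) and (c) does not involve PGD. It gives the exact range of validity of Gordon's theorem for i.i.d. entries in the proportional regime.

**Corollary 4.2.** *Let the entries be independent and equal to $\pm1$ with probability $n^{-\eta}/2$ each, and to $0$ otherwise. If $0\le\eta<1/2$, then $A$ has the Gaussian BP rate and the escape property. If $1/2<\eta\le1$, it has neither.*

*Proof.* For $\eta<1/2$, the matrix $n^{\eta/2}A$ satisfies Condition 3.2. For $\eta>1/2$, apply Theorem 3.6 to $A/\sqrt{2n^{1-\eta}}$ with $2(1-\eta)<4\gamma<\alpha<1$. In both cases Proposition 3.5 completes the proof. ∎

In particular, $1/4$ in Condition 3.2 cannot be replaced by a larger number.

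## 5. Examples

**Student entries.** With $\nu$ degrees of freedom, BP has the Gaussian rate exactly when $\nu>2$. Take $\nu=3$, $m/n\to1/2$, and a convex prior with $w(\mathcal C)^2\le n/4$. By (2), w.h.p. every BP iteration multiplies the error by at most $0.94$. By Proposition 3.7, LS needs at least order $n^{1/3}$ iterations to halve it.

**Borderline tails.** Let $\xi$ be symmetric with $\mathbb P(|\xi|>t)\sim t^{-2}(\log t)^{-q}$. All these laws are in the domain of attraction of the normal law. Using $U(t)=\int_0^t2s\,\mathbb P(|\xi|>s)\,ds$ gives:

| Range | Variance | Growth of $U(t)$ | Gaussian BP rate |
|---|---|---|---|
| $q>1$ | finite | bounded | yes |
| $q=1$ | infinite | $\log\log t$ | yes |
| $q<1$ | infinite | $(\log t)^{1-q}$ | no |

## 6. Conclusion

We determined the centered entry laws for which BP has its Gaussian rate under every prior, and found the sparsity exponent at which this property is lost. The exact results are asymptotic and require $m$ proportional to $n$. The critical density $n^{-1/2}$ remains open. Our negative results concern the rate and the escape of general cones, and do not assert that the phase transition of $\ell_1$ minimization moves.

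## Appendix A. Proof of Theorem 3.3

We use Lindeberg replacement in a soft minimum, as in [6, 16], and approximate integration by parts, as in [17]. Separating large coordinates from small ones follows [6], and the row deletion in A.3 follows [18]. The exponent $1/4$ comes from Lemmas A.1 and A.2, the use of two different thresholds, and the merging of rows in Step 3. Constants $c,C$ depend only on $\delta$.

Round each coordinate of each $z\in Z$ towards zero to the grid $n^{-2}\mathbb Z$, and replace $\psi$ by its infimum over each fiber. This changes $F(A)$ by at most $2n^{-5/2}\|A\|_F^2$, whose mean tends to zero. The same holds for $G$. We may thus assume that $Z\subseteq\mathbb B^n\cap n^{-2}\mathbb Z^n$, so that $\log|Z|\le Cn\log n$.

In A.1 and A.2, the matrix $X$ has i.i.d. entries with mean zero and variance one, bounded by $M=3n^\kappa$. Its rows are $X_i$.

### A.1 Two Lemmas

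**Lemma A.1.** *For any such $Z,\psi$ and $0<\varepsilon\le1$,*

$$\mathbb P(|F(X)-\mathbb EF(X)|>\varepsilon)\le2e^{-c\varepsilon^2n/M^2}.$$

*The same holds for $G$, with $1$ in place of $M$.*

*Proof.* For $z\in\mathbb B^n$, the sum $\sum_jz_j^2X_{ij}^2$ is at most $M^2$ and has mean at most one. Symmetrization and Khintchine's inequality give, for integers $p\ge1$,

$$\mathbb E\langle X_i,z\rangle^{2p}\le8^pp!\,\mathbb E\Big(\sum_jz_j^2X_{ij}^2\Big)^p\le8^pp!\,M^{2p-2}.$$

Gaussian rows satisfy the final bound with $M=1$.

Let $F_i$ and $z_i$ be the minimum and a minimizer when row $i$ is deleted. Both are independent of $X_i$, and $0\le n(F-F_i)\le\langle X_i,z_i\rangle^2$. Expose the rows one at a time. The $i$th martingale difference of $nF$ equals that of $n(F-F_i)$, so its conditional $p$th absolute moment is at most $16^pp!\,M^{2p-2}$. Bernstein's inequality for martingales now applies, with total variance proxy $CmM^2$ and scale $CM^2$. ∎

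**Lemma A.2.** *Let $\nu$ be a finitely supported probability measure on vectors $r$ with $\|r\|_2\le1$ and $\|r\|_\infty\le\tau$. For $b\in\mathbb R$ and $\beta\ge1$, put*

$$f(a)=-\beta^{-1}\log\int e^{-\beta(b+\langle a,r\rangle)^2}d\nu(r).$$

*If $\beta M\tau(1+|b|)\le1/16$, then $|\mathbb Ef(X_1)-\mathbb Ef(g)|\le C\beta^2M\tau(1+|b|)^3$.*

*Proof.* Taylor expansion at zero gives

$$|\mathbb EX_{1j}\varphi(X_{1j})-\mathbb E\varphi'(X_{1j})|\le\tfrac32M\sup_{|x|\le M}|\varphi''(x)|.$$

Let $a=\sqrt\theta X_1+\sqrt{1-\theta}\,g$. Combining this estimate with Gaussian integration by parts,

$$\Big|\frac d{d\theta}\mathbb Ef(a)\Big|\le M\,\mathbb E\sum_j\sup_{|x|\le2M}|\partial_j^3f(a+xe_j)|. \tag{3}$$

Write $t=b+\langle a,r\rangle$ and $\rho=1+|t|$. Let $\mathsf E_a$ denote the average over $r$ under the probability measure proportional to $e^{-\beta t^2}d\nu$. With $H_1=2r_jt$ and $H_2=2r_j^2$,

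$$\partial_j^3f(a)=-3\beta\operatorname{Cov}_a(H_1,H_2)+\beta^2\,\mathsf E_a(H_1-\mathsf E_aH_1)^3 .$$

Hölder's inequality gives $|\partial_j^3f(a)|\le C\beta^2\,\mathsf E_a[|r_j|^3\rho^3]$.

A shift by $xe_j$ with $|x|\le2M$ at most doubles $\rho$. It changes $\beta t^2$ by at most $\lambda\rho$, where $\lambda=4\beta M\tau$. Using $\sum_j|r_j|^3\le\tau$ and $1/\mathsf E_ae^{-\lambda\rho}\le\mathsf E_ae^{\lambda\rho}$, the sum in (3) is at most $C\beta^2\tau$ times

$$\mathsf E_a[\rho^3e^{\lambda\rho}]\ \mathsf E_a[e^{\lambda\rho}]\ \overset{(a)}\le\ \mathsf E_a[\rho^3e^{2\lambda\rho}]\ \overset{(b)}\le\ \int\rho^3e^{2\lambda\rho}\,d\nu .$$

Both steps use Chebyshev's association inequality. In $(a)$ the two factors increase with $\rho$, and in $(b)$ the weight $e^{-\beta t^2}$ decreases with $\rho$.

Since $M\tau\le1$, we have $\mathbb Ee^{|\langle a,r\rangle|}\le2e$ for each $r$. Also $2\lambda(1+|b|)\le1/2$. The last integral therefore has mean at most $C(1+|b|)^3$. Integrating (3) over $\theta$ proves the lemma. ∎

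### A.2 Bounded Entries

**Step 1: decomposition.** Given $\tau>0$, write each $z\in Z$ as $v+r$, where $v$ keeps the coordinates exceeding $\tau$ in modulus. There are at most $\exp(C\tau^{-2}\log n)$ possible $v$. Let $F_v$ be the minimum over those $z$ with a given $v$, so that $F=\min_vF_v$. All estimates below are uniform in $v$.

For $b\in\mathbb R^m$ define

$$\phi_X(b)=\mathbb E\min_r\big\{\psi(v+r)+\tfrac1n\|b+Xr\|_2^2\big\},$$

where $r$ ranges over the class of $v$. Define $\phi_G$ likewise. Since $v$ and $r$ have disjoint supports, $\mathbb EF_v(X)=\mathbb E\phi_X(Xv)$.

By rotation invariance, $\phi_G(b)$ depends only on $\|b\|_2$. Comparing collinear vectors gives

$$|\phi_G(b)-\phi_G(b')|\le\tfrac1n\big|\|b\|_2-\|b'\|_2\big|\,\big(\|b\|_2+\|b'\|_2+2\mathbb E\|G\|\big).$$

Moreover $\operatorname{Var}\|Xv\|_2^2\le4mM^2\|v\|_2^4$, so $\mathbb E(\|Xv\|_2-\sqrt m\|v\|_2)^2\le4M^2$. The same holds for $Gv$. Consequently

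$$\mathbb E\phi_G(Xv)=\mathbb EF_v(G)+o(1). \tag{4}$$

Call $b$ *regular* if $\|b\|_\infty\le M\log n$ and $\|b\|_2^2\le2m$. By the Hoeffding and Chebyshev inequalities, $Xv$ is regular with probability $1-o(1)$. Both $\phi_X(b)$ and $\phi_G(b)$ exceed $\min_r\psi(v+r)$ by an amount in $[0,(\|b\|_2^2+m)/n]$. By Cauchy–Schwarz, irregular values of $Xv$ contribute $o(1)$ to $\mathbb E(\phi_X-\phi_G)(Xv)$. It thus suffices to compare $\phi_X$ and $\phi_G$ at regular $b$.

Set $\beta=\log^2n$. The soft minimum

$$-\frac1{\beta n}\log\sum_r\exp\big(-\beta n\psi(v+r)-\beta\|b+Xr\|_2^2\big)$$

is within $C/\log n$ of the minimum. As a function of row $i$ alone, it equals a constant plus $f/n$, with $f$ as in Lemma A.2 and offset $b_i$. Replacing the rows in a set $I$ by Gaussian rows therefore changes the expected minimum by at most

$$\frac C{\log n}+\frac{C\beta^2M\tau}n\sum_{i\in I}(1+|b_i|)^3, \tag{5}$$

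provided that $\beta M\tau(1+|b_i|)\le1/16$ for all $i\in I$.

**Step 2: upper bound.** Take $\tau=n^{-1/2}\log n$ and replace all rows. For regular $b$ and large $n$ the proviso holds, and $\sum_i(1+|b_i|)^3\le CnM\log n$. So (5) is at most

$$C/\log n+CM^2n^{-1/2}\log^6n=o(1).$$

With (4), this gives $\mathbb EF_v(X)=\mathbb EF_v(G)+o(1)$.

There are $e^{o(n)}$ classes. Lemma A.1 for $G$ and a union bound give $\min_v\mathbb EF_v(G)=\mathbb EF(G)+o(1)$. Hence

$$F(X)=\mathbb EF(X)+o_P(1)\le\min_v\mathbb EF_v(X)+o_P(1)=\mathbb EF(G)+o_P(1).$$

**Step 3: lower bound.** Take $\tau=n^{-1/4}$. For regular $b$, let $J=\{i:|b_i|>\log n\}$, so that $|J|\le2m/\log^2n$. By (5), making the rows outside $J$ Gaussian costs at most $C/\log n+CMn^{-1/4}\log^7n=o(1)$.

We also use the following observation. Restoring deleted independent rows, indexed by $J'$, raises the expected minimum by at most $(\|b_{J'}\|_2^2+|J'|)/n$. To see this, evaluate the full objective at the minimizer of the reduced one.

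If $\|b_J\|_2\le\sqrt n/\log n$, delete the rows in $J$, which can only lower the minimum. Then restore them as Gaussian rows, at cost $o(1)$.

Otherwise, merge these rows into one. With $h=X_J^Tb_J/\|b_J\|_2$,

$$\|b_J+X_Jr\|_2^2\ge\big(\|b_J\|_2+\langle h,r\rangle\big)^2 .$$

The coordinates of $h$ are i.i.d. with variance one. Each is a sum of independent centered terms bounded by $M^2n^{-1/2}\log^2n=o(1)$. By Lindeberg's central limit theorem and the equality of second moments, their law converges to $\mathcal N(0,1)$ in the quadratic Wasserstein distance, uniformly in $b$.

We can thus couple $h$ with $g$, independently of the other rows, so that $\mathbb E\|h-g\|_2^2=o(n)$. Substituting $g$ for $h$ changes the minimum by at most

$$\tfrac1n\|h-g\|_2\,\big(2\|b\|_2+\|h\|_2+\|g\|_2\big),$$

which has mean $o(1)$. After a rotation of $\mathbb R^J$ that aligns $b_J$ with a coordinate axis, the resulting problem is the Gaussian one with $|J|-1$ rows of zero offset deleted. Restoring them costs $o(1)$.

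In both cases $\phi_X(b)\ge\phi_G(b)-o(1)$. By (4),

$$\mathbb EF_v(X)\ge\mathbb EF_v(G)-o(1)\ge\mathbb EF(G)-o(1).$$

There are now at most $\exp(C\sqrt n\log n)$ classes, and $n/M^2\gg\sqrt n\log n$ because $\kappa<1/4$. Lemma A.1 and a union bound give $F(X)\ge\mathbb EF(G)-o_P(1)$.

### A.3 Unbounded Entries

We use two published facts.

1. By Seginer's theorem [19], a matrix with i.i.d. centered entries has expected norm at most a constant times the sum of its expected largest row norm and largest column norm. If the entries have variance $\sigma^2$ and are bounded by $M$, Bernstein's inequality bounds this by $C(\sigma\sqrt n+M\sqrt{\log n})$.
2. By Pietsch factorization [20], every $B\in\mathbb R^{m\times n}$ admits a probability vector $p$ such that $\|B^Tq\|_2\le\sqrt{\pi/2}\,\|B\|_{2\to1}(\sum_ip_iq_i^2)^{1/2}$ for all $q$.

Let $\epsilon=\mathbb E[a^2;|a|>n^\kappa]\to0$. We may assume $\epsilon>0$. Let $a^0$ and $a^1$ have the law of $a$ conditioned on $|a|\le n^\kappa$ and on $|a|>n^\kappa$, respectively. Let $\chi$ be a Bernoulli variable with mean $\mathbb P(|a|>n^\kappa)$. Take the three variables independent. Then $a$ has the law of $a^0-\chi a^0+\chi a^1$.

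Centering the three terms gives

$$A=\sigma X+E+B,\qquad \sigma^2=\operatorname{Var}a^0\to1 .$$

Here $X$ is as in A.2. The entries of $E$ are bounded by $M$ and have variance $o(1)$. The matrix $B$ is independent of $X$, and its entries have variance at most $\epsilon$. By the first fact,

$$\|X\|=O_P(\sqrt n),\qquad\|A-X-B\|=o_P(\sqrt n). \tag{6}$$

A minimizer $z$ for $X$ is independent of $B$, so $\mathbb E\|Bz\|_2^2\le\epsilon m$. With (6), this gives $F(A)\le F(X)+o_P(1)$.

For the reverse inequality, symmetrization and contraction give

$$\mathbb E\|B\|_{2\to1}=\mathbb E\sup_{z\in\mathbb B^n}\sum_i|\langle B_i,z\rangle|\le m\sqrt\epsilon+2\sqrt{mn\epsilon}.$$

With $p$ from the second fact, let $J=\{i:p_i>1/(m\sqrt\epsilon)\}$. Then $|J|\le m\sqrt\epsilon$ and $\|B_{J^c}\|=O_P(\epsilon^{1/4}\sqrt n)$. By (6),

$$F(A)\ge F(A_{J^c})\ge F(X_{J^c})-o_P(1).$$

Since $J$ is independent of $X$, the observation in Step 3 shows that the nonnegative variable $F(X)-F(X_{J^c})$ has mean at most $m\sqrt\epsilon/n$. Thus $F(A)=F(X)+o_P(1)$, and A.2 completes the proof. ∎

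## Appendix B. Proof of Theorem 3.6

Suppose, for a contradiction, that $P_{BP}(A,\mathcal C_\alpha)\le1-\delta+o_P(1)$.

**Step 1: the columns of $\Pi$ must be spread out.** Let $x$ be the point defining $\mathcal C_\alpha$, and let $K=\lceil n^\alpha\rceil$ be its support size. Fix $\alpha'\in(4\gamma,\alpha)$, and let $u$ be a unit vector with at most $n^{\alpha'}$ nonzeros. Put

$$u'=u-K^{-1}\|u\|_1\operatorname{sign}(x).$$

The derivative of $\|\cdot\|_1$ at $x$ in direction $u'$ is nonpositive, so $u'\in\mathcal C_\alpha$. Also $\|u'-u\|_2\le n^{(\alpha'-\alpha)/2}$. Hence there are $\varepsilon_n\to0$ such that w.h.p.

$$\Pi_{SS}\succeq(\delta-\varepsilon_n)I\quad\text{for all }S\text{ with }|S|\le n^{\alpha'}. \tag{7}$$

The columns of $A$ are exchangeable, so $\mathbb E\Pi_{11}\le m/n$. Together with (7), this gives

$$\Pi_{11}\to\delta\quad\text{in probability}. \tag{8}$$

Fix $c_1>0$, and let $S=\{1\}\cup\{l:|\Pi_{1l}|\ge c_1n^{-2\gamma}\}$. Since $\sum_l\Pi_{1l}^2\le1$, we have $|S|\le n^{\alpha'}$ for large $n$. Under (7), the matrix $N=\Pi_{SS}-(\delta-\varepsilon_n)I$ satisfies $0\preceq N\preceq I$. Therefore

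$$\sum_{l\in S\setminus\{1\}}\Pi_{1l}^2\le(N^2)_{11}\le N_{11}=o_P(1).$$

The left side is at most one. Taking expectations shows that, for every $c_1>0$,

$$n\,\mathbb E\big[\Pi_{12}^2;\,|\Pi_{12}|\ge c_1n^{-2\gamma}\big]\to0. \tag{9}$$

**Step 2: very large entries are rare.** Markov's inequality, applied to $\sum_j\min(a_j^2,1)$, shows that a row $a$ satisfies $\mathbb P(\|a\|_2<1)\ge1/2$. Fix $L\ge1$ with $L^2/(L^2+1)>\delta$.

Suppose that some row has first entry exceeding $L$ in modulus, while its other entries have norm below one. Then $\Pi_{11}\ge L^2/(L^2+1)$. Each row is of this kind independently, with probability at least $\mathbb P(|\zeta|>L)/2$. So (8) forces $n\mathbb P(|\zeta|>L)\to0$.

Let $\mathcal I=\{t:n^{-\gamma}<|t|\le L\}$. By the hypothesis, along a subsequence,

$$n\,\mathbb E[\zeta^2;\zeta\in\mathcal I]\ge c_0>0. \tag{10}$$

Markov's inequality also gives $\mathbb P(\zeta\in\mathcal I)\le n^{2\gamma-1}$.

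**Step 3: two large entries in one row.** Write row $i$ as $a=a_1e_1+a_2e_2+a'$. Let $Q$ be the projection onto the kernel of the other rows. Whenever $Qa\ne0$,

$$\Pi=I-Q+\frac{(Qa)(Qa)^T}{\|Qa\|_2^2}. \tag{11}$$

Put $q=(1-\delta)/2$. Let $\mathcal G_i$ be the event that:

- $\|a'\|_2<1$;
- $Q_{11}\ge q$ and $Q_{22}\ge q$;
- $|Q_{12}|$, $|(Qa')_1|$ and $|(Qa')_2|$ are at most $n^{-1/2}\log n$;
- no other row has both of its first two entries in $\mathcal I$.

This event is independent of $(a_1,a_2)$. We claim that $\mathbb P(\mathcal G_i)\ge1/2-o(1)$.

The first requirement holds on $\{\|a\|_2<1\}$. The second holds w.h.p., by (8) and $Q\succeq I-\Pi$. The fourth fails with probability at most $mn^{4\gamma-2}=o(1)$. For the third, exchangeability gives

$$\mathbb EQ_{12}^2\le\frac1{n-1},\qquad \mathbb E[(Qa)_j^2;\|a\|_2<1]\le\frac1n,\qquad \mathbb E[a_j^2;\|a\|_2<1]\le\frac1n .$$

Since $|(Qa')_j|\le|(Qa)_j|+|a_1|+|a_2|$, Markov's inequality proves the claim.

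Now consider the event $\mathcal G_i\cap\{a_1,a_2\in\mathcal I\}$. For $j=1,2$ and large $n$,

$$|(Qa)_j|\ge q|a_j|-(L+1)n^{-1/2}\log n\ge q|a_j|/2 .$$

Also $\|Qa\|_2^2\le2L^2+1$, and $|a_1a_2|>n^{-2\gamma}\gg n^{-1/2}\log n$ because $\gamma<1/4$. By (11),

$$|\Pi_{12}|\ge c_1|a_1a_2|,\qquad c_1=\frac{q^2}{8(2L^2+1)}.$$

These events are disjoint for different $i$, by the fourth requirement. Summing over $i$ and using (10), along the subsequence,

$$n\,\mathbb E\big[\Pi_{12}^2;\,|\Pi_{12}|\ge c_1n^{-2\gamma}\big]\ge\frac{nm}3\,c_1^2\Big(\frac{c_0}n\Big)^2\longrightarrow\frac{\delta c_0^2c_1^2}3>0 .$$

This contradicts (9). ∎

## Appendix C. Proof of Theorem 4.1

The implications (b)⇒(c)⇒(d) follow from Proposition 3.5. Constants below may depend on $\xi$.

**(a)⇒(b).** For large $t$ we have $U(t^2)\le2U(t)$, so $U(t)=O(\log t)$. Hence $\mathbb P(|\xi|>t)\le Ct^{-2}\log t$. In particular $\xi$ is integrable, and so centered.

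Let $\xi'$ be $\xi$ clipped to $[-n^2,n^2]$. W.h.p. clipping changes no entry of $A$. Moreover $|\mathbb E\xi'|\le Cn^{-2}\log n$, and $\sigma^2=\operatorname{Var}\xi'=U(n^2)-o(1)$ is bounded away from zero. Applying (a) four times,

$$\mathbb E\big[\xi'^2;\,|\xi'|>2n^{1/8}\big]\le\tfrac43\big(U(n^2)-U(n^{1/8})\big)=o(\sigma^2).$$

The matrix $\tilde A$ with entries $(\xi'-\mathbb E\xi')/\sigma$ therefore satisfies Condition 3.2 with $\kappa=1/5$. W.h.p. $\|A/\sigma-\tilde A\|=o(1)$, while $s_{\min}(\tilde A)\ge c\sqrt n$ by (1). So the two row-space projections differ by $o_P(1)$ in norm, and Theorem 3.4 gives (b).

**(d)⇒(a).** The function $U(t)/t^2$ is continuous, positive and nonincreasing, and tends to zero. For large $n$, choose $b_n$ with $U(b_n)/b_n^2=1/(2n)$. The sequence $b_n$ increases to infinity.

Apply Theorem 3.6 to $\zeta=\xi/b_n$ with $\gamma=\alpha/5$. Its first hypothesis holds, and (d) rules out its conclusion. So its second hypothesis fails, and

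$$\frac12\Big(1-\frac{U(b_nn^{-\gamma})}{U(b_n)}\Big)\le n\,\mathbb E\big[\min(\zeta^2,1);\,|\zeta|>n^{-\gamma}\big]\longrightarrow0. \tag{12}$$

In particular, $U(b_{2n}/4)\ge U(b_{2n})/2$ for large $n$. At $t=b_{2n}/4$ this gives $U(t)/t^2\ge2/n$, so $b_{2n}\le4b_n$. It follows that $b_n\le Cn^2$ and $b_n\le4b_{n-1}$.

Given large $t$, choose $n$ with $b_{n-1}<t\le b_n$. Then

$$b_nn^{-\gamma}\le4t\,(t/C)^{-\gamma/2}\le t^{1-\gamma/3}.$$

By (12) and the monotonicity of $U$, we get $U(t^{1-\gamma/3})/U(t)\to1$. Iterating finitely many times gives $U(t^{1/2})/U(t)\to1$, which is (a). ∎

## References

1. T. Tirer and R. Giryes, *On the convergence rate of projected gradient descent for a back-projection based objective*, SIAM J. Imaging Sci., 2021. arXiv:2005.00959.
2. T. Tirer and R. Giryes, *Back-projection based fidelity term for ill-posed linear inverse problems*, IEEE Trans. Image Process., 29 (2020).
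3. S. Oymak, B. Recht and M. Soltanolkotabi, *Sharp time–data tradeoffs for linear inverse problems*, IEEE Trans. Inform. Theory, 64 (2018).
4. Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Geometric Aspects of Functional Analysis, Springer, 1988.
5. C. Thrampoulidis and B. Hassibi, *Isotropically random orthogonal matrices: performance of LASSO and minimum conic singular values*, 2015. arXiv:1503.07236.
6. S. Oymak and J. A. Tropp, *Universality laws for randomized dimension reduction, with applications*, Inf. Inference, 7 (2018).
7. K. Tikhomirov, *The limit of the smallest singular value of random matrices with i.i.d. entries*, Adv. Math., 284 (2015).
8. I. Dumitriu and Y. Zhu, *Extreme singular values of inhomogeneous sparse random rectangular matrices*, Bernoulli, 30 (2024).
9. E. Abbasi, F. Salehi and B. Hassibi, *Universality in learning from linear measurements*, 2019. arXiv:1906.08396.
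10. *A projection criterion for Gaussian phase transitions in basis pursuit*, preprint. arXiv:2612.44452.
11. S. Mendelson, *Learning without concentration*, J. ACM, 62 (2015).
12. J. A. Tropp, *Convex recovery of a structured signal from independent random linear measurements*, in Sampling Theory, a Renaissance, 2015. arXiv:1405.1102.
13. G. Lecué and S. Mendelson, *Sparse recovery under weak moment assumptions*, J. Eur. Math. Soc., 19 (2017).
14. V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, *The convex geometry of linear inverse problems*, Found. Comput. Math., 12 (2012).
15. V. Guruswami, P. Manohar and J. Mosheiff, *$\ell_p$-spread and restricted isometry properties of random sparse biregular matrices*, Computational Complexity Conference, 2022.
16. S. B. Korada and A. Montanari, *Applications of the Lindeberg principle in communications and statistical learning*, IEEE Trans. Inform. Theory, 57 (2011).
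17. P. Carmona and Y. Hu, *Universality in Sherrington–Kirkpatrick's spin glass model*, Ann. Inst. H. Poincaré Probab. Statist., 42 (2006).
18. E. Rebrova and R. Vershynin, *Norms of random matrices: local and global problems*, Adv. Math., 324 (2018).
19. Y. Seginer, *The expected norm of random matrices*, Combin. Probab. Comput., 9 (2000).
20. J. A. Tropp, *Column subset selection, matrix factorization, and eigenvalue optimization*, ACM–SIAM Symposium on Discrete Algorithms, 2009.
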